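\documentclass[12pt,letterpaper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{assumption}{Assumption}[section]

\title{An Interior-Point Decomposition Method with Error $O(1/K^2)$
after $K$ Rounds for Nonsmooth Lipschitz Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\noindent {\bf Abstract.} We consider the minimization of a convex
Lipschitz function, known to a coordinator, over a product of private
bounded convex sets with self-concordant barriers. Block $i$ has radius
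$D_i$, Lipschitz constant $L_i$ and barrier parameter $\nu_i$. We give
a deterministic method, with one convex master problem per round, whose
error after $K$ rounds is $O(\sum_i\nu_iL_iD_i/K^2)$. No smoothness or
strong convexity is assumed. If all $\nu_i\le\nu$, the accuracy
$\epsilon\sum_iL_iD_i$ is thus reached in $O(\sqrt{\nu/\epsilon})$
rounds, for any number of blocks. We also prove a lower bound for all
randomized protocols with messages of polynomial length. For $\nu$ above
and $\epsilon$ below absolute constants, the worst-case number of rounds,
over all dimensions, numbers of blocks and coupling functions, is
$\Theta(\min\{\sqrt{\nu/\epsilon},1/\epsilon\})$.

\section{Introduction}

Must an interior-point decomposition method slow down when the number of
blocks grows? This paper determines how many coordination rounds are
needed if the bound may depend on the barrier parameter of one block and
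on the relative accuracy, but not on the size of the system. Such bounds
are of interest when many small subsystems are coupled, as in resource
allocation, scenario decomposition and distributed control.

Two types of estimates are classical. First-order schemes, such as
smoothing \cite{Nes:05,NecSuy:08} and alternating directions
\cite{HeYua:12}, have error $O(1/K)$ after $K$ rounds. For nonsmooth
problems this order is optimal within natural classes of methods
\cite{ArjSha:15,OuyXu:21}. Barrier schemes
\cite{Zha:05,NecSuy:09,TraNec:13} converge linearly, but with $N$ blocks
of parameter $\nu$ their guarantee is of order $\sqrt{N\nu}$ rounds per
digit. For linear programs, reweighting replaces $N\nu$ by the number of
coupling constraints, up to logarithms \cite{LeeSid:19,GhaLee:24}. That
number may also grow with the system.

Our starting point is the method of Necoara and Suykens
\cite{NecSuy:09}. The step length stated in their Section~5.3 depends on
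the size of a single block only. It is obtained by taking a maximum over
the blocks in their Lemma~4.1(ii), and this step does not hold in
general: for $N$ identical blocks, the local norm of the mixed derivative
of the dual function grows like $\sqrt N$. The question raised by that
estimate remains. We show that barriers do give a gain independent of
$N$, and that the gain is exactly quadratic in the accuracy.

Our contributions are as follows:\\
(i) We construct a method with error $O(\sum_i\nu_iL_iD_i/K^2)$ for any
convex Lipschitz coupling of bounded blocks (Theorem~\ref{th_upper}).\\
(ii) We prove a matching lower bound, for $\nu$ above an absolute
constant and sufficiently many blocks. It places no restriction on the
local computations or on the content of the messages
(Theorem~\ref{th_lower} and Corollary~\ref{c_tight}).\\
(iii) For separable programs with linear coupling, compact local sets,
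continuous convex costs and a known bound on a multiplier, we obtain the
rate $O(1/K^2)$ for both optimality and feasibility
(Corollary~\ref{c_lin}). For linear costs we also give a version that
needs no such bound (Corollary~\ref{c_free}).

These results count rounds, not arithmetic operations. As in bundle and
column generation methods, our master problem is a convex program rather
than a linear system.

The idea of taking long steps and paying for the few badly behaved
components with a perturbation of the problem is due to M\k{a}dry
\cite{Mad:13}. It was combined with nonlinear step problems in
\cite{KatLiu:20,AxiMad:20}. Those papers treat flows with unit
capacities, where each block is an interval. Here the blocks are general
private convex sets, and the perturbations are absorbed by primal and
dual quadratic terms with adaptive weights. Terms of this kind are used
for regularization in \cite{PouGon:21}. Dimension-independent analyses of
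path-following are also known in optimal control, under regularity
conditions \cite{Wei:05}.

Our lower bound is a reduction from pointer chasing
\cite{NisWig:93,Yeh:20}. Chains of nearly orthogonal hidden vectors appear
in the oracle lower bounds of \cite{Nem:94,BubJia:19}, and communication
arguments were applied to planar linear programs in \cite{AssKar:19}. The
multi-round bounds of \cite{ArjSha:15} require a structural assumption on
the algorithm, which we do not make.

Section~\ref{s_pf} states the problem and the communication model. The
method is analyzed in Section~\ref{s_alg}, and the lower bound is proved
in Section~\ref{s_low}. Section~\ref{s_app} contains applications.

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and
$\|h\|_H=\ip{Hh}{h}^{1/2}$. For a barrier $\phi$ we put
$\|h\|_x=\|h\|_{\nabla^2\phi(x)}$, with dual norm $\|\cdot\|_x^*$.
Self-concordance means $|\nabla^3\phi(x)[h,h,h]|\le2\|h\|_x^3$.
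Logarithms are natural, and all constants in $O(\cdot)$ and
$\Theta(\cdot)$ are absolute.

\section{Problem Formulation}
\label{s_pf}

We study the problem
\begin{equation}
\label{prob}
g^*=\min\{g(x_1,\dots,x_N):\ x_i\in X_i\ \ \forall i\in[N]\}.
\end{equation}

\begin{assumption}
\label{ass}
(i) Each $X_i\subset\rset^{n_i}$ is compact and convex, has nonempty
interior, and lies in the ball of radius $D_i$ about the origin. It has a
$\nu_i$-self-concordant barrier $\phi_i$, where $\nu_i\ge1$.\\
(ii) The function $g$ is convex on the whole space, and
$|g(x)-g(x')|\le\sum_iL_i\|x_i-x_i'\|$ with $L_i>0$.
\end{assumption}

Private costs can be included through their epigraphs, and coupling
constraints through a penalty; see Section~\ref{s_app}.

The pair $(X_i,\phi_i)$ is known only to block $i$. The function $g$ and
the numbers $L_i,D_i,\nu_i$ are public. In one \textit{round}, all blocks
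simultaneously post a message. It may depend on the block's own data, on
all earlier messages and on shared random bits. The coordinator has no
private data, so its replies are functions of the posted messages and are
not counted. Its output is also a function of these messages and the
random bits. Local computation is free. When we count bits, the message
lengths are fixed in advance.

The natural scale of the problem and the mean barrier parameter are
\[
\Delta=\sum_iL_iD_i,\qquad \bar\nu=\sum_ip_i\nu_i,\qquad
\text{where } p_i=L_iD_i/\Delta .
\]
After dividing $x_i$ by $D_i$ and $g$ by $\Delta$, we have
\begin{equation}
\label{norm}
D_i=1,\qquad L_i=p_i,\qquad \sum_ip_i=1 .
\end{equation}
Under \eqref{norm} we take subgradients of $g$ with respect to the inner
product $\sum_ip_i\ip{x_i}{y_i}$. Every $y\in\partial g(z)$ then satisfies
$\|y_i\|\le1$ for all $i$.

\begin{remark}
\label{r_fo}
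We recall the first-order estimate. In the inner product above, $g$ is
$1$-Lipschitz and the feasible set lies in the unit ball. The Moreau
envelope of $g$ with parameter $t$ lies between $g-t/2$ and $g$, and its
gradient is $1/t$-Lipschitz. After $K$ accelerated projected gradient
steps \cite{BecTeb:09} from the origin, the error is therefore at most
$t/2+2/(t(K+1)^2)$. Each step is one round of local projections. With
$t=2/(K+1)$, the error in the original scale is at most $2\Delta/(K+1)$.
A rounding error grows by at most a factor $3$ per step, so messages of
polynomial length suffice.
\end{remark}

We use the following standard facts.

\begin{proposition}[\cite{Nes:04}, Sections 4.1 and 4.2]
\label{p_sc}
Let $\phi$ be a $\nu$-self-concordant barrier for a compact convex set
$X$, and let $x\in\operatorname{int}X$.\\
(i) If $\|h\|_x<1$, then $x+h\in\operatorname{int}X$ and
\[
(1-\|h\|_x)^2\nabla^2\phi(x)\preceq\nabla^2\phi(x+h)\preceq
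(1-\|h\|_x)^{-2}\nabla^2\phi(x).
\]
(ii) $\ip{\nabla\phi(x)-\nabla\phi(\xi)}{x-\xi}\ge
\|x-\xi\|_x^2/(1+\|x-\xi\|_x)$ for $\xi\in\operatorname{int}X$.\\
(iii) $\|\nabla\phi(x)\|_x^*\le\sqrt\nu$, and
$\ip{\nabla\phi(x)}{\xi-x}\le\nu$ for $\xi\in X$.
\end{proposition}

Integrating (i) along the segment from $x$ to $x+h$ gives
\begin{equation}
\label{lin}
\|\nabla\phi(x+h)-\nabla\phi(x)-\nabla^2\phi(x)h\|_{x+h}^*
\le\frac{\|h\|_x^2}{(1-\|h\|_x)^2}.
\end{equation}

\section{A Decomposition Method Based on Clipped Newton Steps}
\label{s_alg}

In this section Assumption~\ref{ass} and the normalization \eqref{norm}
are in force.

\subsection{Regularized Central Points}

The central point with parameter $\beta$ satisfies
$\nabla\phi_i(x_i)+\beta y_i=0$, $z=x$ and $y\in\partial g(z)$. We relax
both equations, by an amount that each block controls through a weight
$w_i$.

\begin{definition}
A tuple $(x,y,z,w)$ is \textit{$\beta$-central} if
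$x_i\in\operatorname{int}X_i$, $y\in\partial g(z)$, $w_i\ge\nu_i$, and the
vectors
\[
R_i=\nabla\phi_i(x_i)+\beta y_i+w_ix_i,\qquad
S_i=\beta(z_i-x_i)+w_iy_i
\]
satisfy $\|R_i\|\le2w_i$ and $\|S_i\|\le2w_i$ for all $i$. Its
\textit{mean weight} is $W=\sum_ip_iw_i$.
\end{definition}

Since $\|x_i\|\le1$ and $\|y_i\|\le1$, a central tuple satisfies
\begin{equation}
\label{three}
\|\nabla\phi_i(x_i)+\beta y_i\|\le3w_i,\qquad \beta\|z_i-x_i\|\le3w_i .
\end{equation}

\begin{lemma}
\label{l_gap}
If $(x,y,z,w)$ is $\beta$-central, then
$g(x)-g^*\le(12W+\bar\nu)/\beta$.
\end{lemma}

\begin{proof}
Let $x^*$ solve \eqref{prob}. By \eqref{three},
$g(x)\le g(z)+3W/\beta$ and
\[
g(z)-g^*\le\sum_ip_i\ip{y_i}{z_i-x_i^*}
\le3W/\beta+\sum_ip_i\ip{y_i}{x_i-x_i^*}.
\]
By \eqref{three} and Proposition~\ref{p_sc}(iii),
\[
\beta\ip{y_i}{x_i-x_i^*}\le6w_i+\ip{\nabla\phi_i(x_i)}{x_i^*-x_i}
\le6w_i+\nu_i. \qedhere
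\]
\end{proof}

Individual weights may thus be large. It is enough to raise $\beta$ to
the order $K^2$ while their mean stays of order $\bar\nu$.

\subsection{The Algorithm}

Consider a step from $\beta$ to $\beta_+>\beta$. Block $i$ is called
\textit{active} if $\nu_i<\beta_+$. For an active block let
$H=\nabla^2\phi_i(x_i)$. We split every vector as $u=u'+u''$, where $u'$
lies in the span of the eigenvectors of $H$ with eigenvalue at most
$\beta_+$, and $u''$ lies in its orthogonal complement. Put $r=1/5$ and
\begin{equation}
\label{psi}
\psi_i(u)=
\begin{cases}
\frac12\|u'\|_H^2+\operatorname{hub}(\|u''\|_H),&\|u'\|_H\le r,\\
+\infty,&\text{otherwise}.
\end{cases}
\end{equation}
Here $\operatorname{hub}(s)=s^2/2$ for $s\le r$, and
$\operatorname{hub}(s)=rs-r^2/2$ for $s\ge r$. For an inactive block,
$\psi_i$ is the indicator function of $\{0\}$.

Near the origin, \eqref{psi} is the Newton model. Further out, it limits
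the displacement in directions of small curvature and the change of the
gradient in directions of large curvature.

\begin{algorithm}(Clipped Path-Following Algorithm)\\
\label{alg}
Step 0. \textbf{input} $K$. Put $\beta_k=k^4/(10^3K)^2$ and $k=1$. Each
block posts its analytic center $x_i$ and the Hessian there. Set $z=x$ and
$w_i=\nu_i$, and choose $y\in\partial g(x)$.\\
Step 1. If $k=K$, \textbf{output} $x$. Otherwise let $\beta=\beta_k$ and
$\beta_+=\beta_{k+1}$.\\
Step 2. (\underline{master problem}) Find the minimizer $(u,z^+)$ of
\[
\beta_+g(z^+)+\sum_ip_i\Big[\psi_i(u_i)-\beta\ip{y_i}{u_i}
+\frac{w_i}{2}\|u_i\|^2
+\frac{\|\beta_+(x_i+u_i-z_i^+)+S_i\|^2}{2w_i}\Big],
\]
and set
\begin{equation}
\label{yv}
y_i^+=\frac{\beta_+(x_i+u_i-z_i^+)+S_i}{w_i},\qquad
v_i=\beta y_i-\beta_+y_i^+-w_iu_i .
\end{equation}
Step 3. (\underline{local problems}) Each active block computes
\[
x_i^+=\arg\min_\xi\Big\{\phi_i(\xi)-\ip{\nabla\phi_i(x_i)+v_i}{\xi}
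+\frac{\beta_++w_i}{2}\|\xi-x_i-u_i\|^2\Big\}
\]
and posts $x_i^+$ and $\nabla^2\phi_i(x_i^+)$. Inactive blocks keep
$x_i^+=x_i$.\\
Step 4. Put $d_i=x_i+u_i-x_i^+$ and $w_i^+=w_i+\beta_+\|d_i\|$. Replace
$(x,y,z,w)$ by $(x^+,y^+,z^+,w^+)$, increase $k$ by one, and return to
Step 1.
\end{algorithm}

The algorithm uses $K$ rounds. The master objective is closed, proper and
strongly convex, and it involves only public and posted data. Its
optimality conditions are
\begin{equation}
\label{opt}
y^+\in\partial g(z^+),\qquad v_i\in\partial\psi_i(u_i)\quad\forall i .
\end{equation}

\subsection{Convergence Analysis}

The next three lemmas concern one iteration that starts from a
$\beta$-central tuple. We omit the block index when no confusion can
arise.

\begin{lemma}
\label{l_inv}
The tuple $(x^+,y^+,z^+,w^+)$ is $\beta_+$-central.
\end{lemma}

\begin{proof}
Let $\delta=\beta_+\|d\|$, so that $w^+=w+\delta$. By \eqref{yv},
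\[
S^+=\beta_+(z^+-x^+)+(w+\delta)y^+=S+\beta_+d+\delta y^+ .
\]
By \eqref{opt} we have $\|y^+\|\le1$, and hence
$\|S^+\|\le2w+2\delta$.

For an active block, Step 3 gives
$\nabla\phi(x^+)=\nabla\phi(x)+v+(\beta_++w)d$. Together with \eqref{yv}
this yields $R^+=R+\beta_+d+\delta x^+$, so $\|R^+\|\le2w+2\delta$. An
inactive block has never been active. It is still at its analytic center,
with $w^+=\nu_i\ge\beta_+$. Thus
$\|R^+\|=\|\beta_+y^++w^+x\|\le2w^+$.
\end{proof}

For an active block, the inclusion $v\in\partial\psi(u)$ means that there
are a vector $h=h'+h''$ and numbers $\sigma',\sigma''\ge0$ such that
\begin{equation}
\label{clip}
u=h+\sigma''h'',\qquad v=Hh+\sigma'Hh',\qquad
\|h'\|_H\le r,\quad\|h''\|_H\le r .
\end{equation}
Moreover, $\sigma'>0$ only if $\|h'\|_H=r$, and $\sigma''>0$ only if
$\|h''\|_H=r$. Consequently,
\begin{equation}
\label{energy}
\ip{v}{u}=\|h\|_H^2+(\sigma'+\sigma'')r^2 .
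\end{equation}
This quantity controls the growth of the weight, however long the step
is.

\begin{lemma}
\label{l_err}
Every active block satisfies
$w_i^+-w_i\le5\sqrt{\beta_+}\,\ip{v_i}{u_i}$.
\end{lemma}

\begin{proof}
Let $\gamma=\beta_++w$, and let $J$ be the proximal map of $\phi/\gamma$.
Define $F(\xi,q)=\xi-J(\xi+q/\gamma)$, so that
$d=F(x+u,\nabla\phi(x)+v)$. Both $J$ and $I-J$ are nonexpansive. Hence
$F$ is $1$-Lipschitz in $\xi$ and $1/\gamma$-Lipschitz in $q$.

Put $d_0=F(x+h,\nabla\phi(x)+Hh)$. The choice of the two subspaces gives
$\|h''\|\le r/\sqrt{\beta_+}$ and $\|Hh'\|\le r\sqrt{\beta_+}$. From
\eqref{clip} and $\gamma\ge\beta_+$ we obtain
\begin{equation}
\label{dd0}
\|d\|\le\|d_0\|+(\sigma'+\sigma'')r/\sqrt{\beta_+}.
\end{equation}

It remains to bound $d_0$. Since $\|h\|_H\le\sqrt2/5$, the point
$\bar x=x+h$ is interior. Let
$\zeta=\nabla\phi(\bar x)-\nabla\phi(x)-Hh$ and
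$\lambda=\|\zeta\|_{\bar x}^*$. By \eqref{lin},
$\lambda\le2\|h\|_H^2\le4/25$. The optimality condition defining $d_0$
reads
\[
\nabla\phi(\bar x)-\nabla\phi(\bar x-d_0)+\gamma d_0=\zeta .
\]
Take the inner product with $d_0$ and write $s=\|d_0\|_{\bar x}$.
Proposition~\ref{p_sc}(ii) gives
\[
\frac{s^2}{1+s}+\gamma\|d_0\|^2\le\lambda s .
\]
Therefore $s\le\lambda/(1-\lambda)$ and
$\gamma\|d_0\|^2\le\lambda^2/(1-\lambda)$. It follows that
$\sqrt{\beta_+}\|d_0\|\le2\lambda\le4\|h\|_H^2$. Now combine this with
\eqref{dd0} and \eqref{energy}, using $r=5r^2$.
\end{proof}

\begin{lemma}
\label{l_en}
Let $\alpha=\beta_+/\beta-1$. If $\alpha\sqrt{\beta_+}\le1/10$, then
\[
\sum_ip_i\ip{v_i}{u_i}\le10\alpha^2W .
\]
\end{lemma}

\begin{proof}
Write $\hat y=y^+-y$. From \eqref{yv} and the definition of $S_i$,
\begin{align*}
\beta_+\hat y_i&=-\alpha\beta y_i-w_iu_i-v_i,\\
\beta_+(z_i^+-z_i)&=\beta_+u_i-\alpha\beta(z_i-x_i)-w_i\hat y_i .
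\end{align*}
Monotonicity of $\partial g$ gives
$\sum_ip_i\ip{\hat y_i}{z_i^+-z_i}\ge0$. Substituting the two identities,
we find
\[
\sum_ip_i\big[\ip{v_i}{u_i}+w_i\|u_i\|^2+w_i\|\hat y_i\|^2\big]
\le-\alpha\beta\sum_ip_i\big[\ip{y_i}{u_i}+\ip{z_i-x_i}{\hat y_i}\big].
\]
By \eqref{three}, the right-hand side is at most
\[
\alpha\sum_ip_i\big[\ip{\nabla\phi_i(x_i)}{u_i}
+3w_i\|u_i\|+3w_i\|\hat y_i\|\big].
\]
Since $3\alpha s-s^2\le9\alpha^2/4$ for all $s$, we obtain
\begin{equation}
\label{en1}
\sum_ip_i\ip{v_i}{u_i}\le
\alpha\sum_ip_i\ip{\nabla\phi_i(x_i)}{u_i}+\tfrac92\alpha^2W .
\end{equation}
An inactive block has $u_i=0$. An active block has
$\alpha\sqrt{\nu_i}\le r/2$. For such a block,
Proposition~\ref{p_sc}(iii), \eqref{clip} and \eqref{energy} give
\[
\alpha\ip{\nabla\phi_i(x_i)}{u_i}
\le\alpha\sqrt{\nu_i}\,(\|h\|_H+\sigma''r)
\le\tfrac12\alpha^2\nu_i+\tfrac12\ip{v_i}{u_i}.
\]
Inserting this in \eqref{en1} yields
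$\sum_ip_i\ip{v_i}{u_i}\le\alpha^2(\bar\nu+9W)\le10\alpha^2W$.
\end{proof}

We can now state the main result, in the original scale.

\begin{theorem}
\label{th_upper}
Under Assumption~\ref{ass}, for every $K\ge1$, Algorithm~\ref{alg} applied
to the normalized problem uses $K$ rounds and returns a point
$x\in X_1\times\dots\times X_N$ with
\[
g(x)-g^*\le\frac{C_0}{K^2}\sum_{i=1}^N\nu_iL_iD_i,
\qquad C_0=3.4\cdot10^7 .
\]
\end{theorem}

\begin{proof}
The initial tuple is $\beta_1$-central, because $\beta_1\le1\le\nu_i$. Its
mean weight is $\bar\nu$. By Lemma~\ref{l_inv}, all later tuples are
central.

An iteration without active blocks leaves the weights unchanged. If some
block is active in iteration $k$, then $\beta_{k+1}>1$. This gives
$(k+1)^2>10^3K\ge10^3(k+1)$, so $k\ge10^3$. Hence
$\alpha=(1+1/k)^4-1\le4.1/(k+1)$, and
\[
\alpha\sqrt{\beta_+}\le\frac{4.1(k+1)}{10^3K}\le\frac1{10},\qquad
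50\,\alpha^2\sqrt{\beta_+}\le\frac1K .
\]
Lemmas~\ref{l_err} and~\ref{l_en} now give $W^+\le(1+1/K)W$. The final
mean weight is therefore at most $e\bar\nu$, while $\beta_K=K^2/10^6$.
Lemma~\ref{l_gap} and $12e+1\le34$ complete the proof.
\end{proof}

We have not tried to optimize $C_0$.

\subsection{Implementation with Finite Messages}

The lower bound counts bits, so we check that the messages can be
rounded.

\begin{proposition}
\label{p_bits}
Suppose also that each $X_i$ contains a ball of radius $\varrho D_i$. Then
Theorem~\ref{th_upper} holds, with a larger absolute constant, when every
posted number has
\[
O\Big(\log\frac{2K\bar\nu\max_in_i}{\varrho\min_ip_i}\Big)
\]
bits. Each block ends with its own component of the feasible point, and
the coordinator knows $g^*$ up to the same error.
\end{proposition}

\begin{proof}
Double the radii, so that the normalized sets lie in the ball of radius
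$1/2$. Put $\iota=1/(8K^3)$. A block now posts a point $\tilde x$ within
distance $\iota$ of the point it has computed, and translates its set and
barrier by the rounding error. The total translation is at most $K\iota$,
so the sets stay in the unit ball.

Proposition~\ref{p_sc}(i) implies $H\succeq I$. The block can therefore
post a rounded matrix $\tilde H$ with
$H\preceq\tilde H\preceq H+\iota I\preceq(1+\iota)H$. We use $\tilde H$ in
\eqref{psi}. For active blocks we take $\tilde x$ as the new point and
increase the weight by
\[
\delta=\beta_+\|x+u-\tilde x\|+(\beta_++w)\iota .
\]
With $d=x+u-x^+$ as before, we have
\[
R^+=R+\beta_+d+w(\tilde x-x^+)+\delta\tilde x,\qquad
S^+=S+\beta_+(x+u-\tilde x)+\delta y^+ ,
\]
so Lemma~\ref{l_inv} remains true. Lemma~\ref{l_en} remains true because
$\tilde H\succeq H$. In Lemma~\ref{l_err} the bound on $\lambda$ increases
by at most $\iota$, which gives
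$\beta_+\|d\|\le5\sqrt{\beta_+}(\ip{v}{u}+\iota)$. As $\beta_+\le K^2$ and
$W\ge1$, we get $W^+\le(1+2/K)W$. Undoing the translations adds at most
$2K\iota$ to the error.

It remains to bound the entries of $H$. Let $\xi\in X_i$. Apply
Proposition~\ref{p_sc}(ii) to $x$ and $(x+\xi)/2$, and (iii) at
$(x+\xi)/2$. This gives
$\|\xi-x\|_x\le2\nu_i+2+2\|\nabla\phi_i(x)\|$. By \eqref{three},
$\|\nabla\phi_i(x)\|\le K^2+3e^2\bar\nu/p_i$, and $\nu_i\le\bar\nu/p_i$.
Letting $\xi$ range over the inscribed ball bounds $\|H\|$ by a polynomial
in $K$, $\bar\nu$, $1/p_i$ and $1/\varrho$.
\end{proof}

\section{A Lower Bound for Arbitrary Decomposition Protocols}
\label{s_low}

We hide a permutation in each private set and let the coupling function
compose these permutations. Two lemmas are needed. The first is a version
of the pointer chasing bound \cite{NisWig:93,Yeh:20} for permutations. We
include the short standard argument.

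\begin{lemma}
\label{l_pc}
Let $K,C\ge1$ be integers, $T=K+1$ and $n=(50K^2(C+2))^2$. For $t\in[T]$,
let player $t$ hold a uniformly random permutation $\pi_t$ of $[n]$,
independently of the others. Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. After
$K$ rounds with at most $C$ bits in total, the expected total variation
distance between the law of $a_T$ given the messages and the uniform law
is at most $1/10$.
\end{lemma}

\begin{proof}
Fix the random bits. Let $\mathcal F_k$ consist of $\pi_1,\dots,\pi_k$
and the messages of the first $k$ rounds. Given $\mathcal F_k$, the
remaining permutations are independent, because each message constrains
only the input of its sender. Let $\delta_k$ be the expected distance of
the law of $a_{k+1}$ given $\mathcal F_k$ from the uniform law. Then
$\delta_0=0$.

Let $k<K$ and $\pi=\pi_{k+2}$. Let $\mathcal G$ consist of
$\mathcal F_k$ and the message of player $k+2$ in round $k+1$. The law of
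$\pi$ given $\mathcal F_{k+1}$ equals its law given $\mathcal G$. Given
$\mathcal F_k$, the pointer $a_{k+1}$ is independent of $\mathcal G$.
Replacing $a_{k+1}$ by a uniform element and using Pinsker's inequality,
we get
\[
\delta_{k+1}\le\delta_k+
\Big(\frac1{2n}\sum_{a\in[n]}I(\pi(a);\mathcal G)\Big)^{1/2},
\]
where $I$ denotes mutual information.

We have $I(\pi;\mathcal G)\le C$. For a set $A$ of $\sqrt n$ points, the
entropy of $\pi|_A$ is at least
$\sqrt n\log(n-\sqrt n)\ge\sqrt n\log n-2$. Subadditivity of conditional
entropy gives $\sum_{a\in A}I(\pi(a);\mathcal G)\le C+2$. Averaging over
$A$, we obtain
\[
\delta_{k+1}-\delta_k\le\Big(\frac{C+2}{2\sqrt n}\Big)^{1/2}=\frac1{10K}.
\]
Thus $\delta_K\le1/10$. Conditioning on the messages alone can only
decrease the expected distance.
\end{proof}

The second lemma encodes a permutation in a convex body. The body
transmits a pointer with relative loss $O(1/\Lambda)$, and its barrier
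parameter is only $O(\Lambda)$.

\begin{lemma}
\label{l_body}
Let $\Lambda\ge12$ be an integer and $\mu=1/(16\Lambda^2)$. Let
$\omega_1,\dots,\omega_n\in\rset^d$ be unit vectors with
$|\ip{\omega_a}{\omega_b}|\le\mu$ for $a\ne b$. There are
$c_1,c_2\in[1/2,1]$ and $\eta\in(0,6/\Lambda]$, depending only on
$\Lambda$, such that for every permutation $\pi$ of $[n]$ some convex body
$Z_\pi\subset\rset^{2d}$ has the following properties.\\
(i) It lies between the balls of radii $1/\Lambda$ and $2$ about the
origin, and it has a $180\Lambda$-self-concordant barrier.\\
(ii) It contains $(c_1\omega_a,c_2\omega_{\pi(a)})$ for every $a$.\\
(iii) For every $(c_1\xi,c_2\xi')\in Z_\pi$ and every $a$,
\[
(1-\eta)\big(1-\ip{\omega_{\pi(a)}}{\xi'}\big)\le
(1+\eta)\big(1-\ip{\omega_a}{\xi}\big).
\]
\end{lemma}

\begin{proof}
\textit{Two scalar functions.} Let $\kappa(s)$ equal $0$ for $s\le1$,
$(s-1)^2/2$ for $1\le s\le2$, and $s-3/2$ for $s\ge2$. Define $f_+$ on
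$\rset$ and $f_-$ on $(-\infty,5/2)$ by
\[
f_\pm(0)=f_\pm'(0)=0,\qquad f_\pm''=(1\pm\kappa)^{-2}.
\]
Both functions are self-concordant, because $\kappa$ is $C^1$ and
$|\kappa'|\le1$. They equal $s^2/2$ for $s\le1$, and
$f_\pm''(s)\ge s^{-2}$ for $s\ge1$. Moreover $f_+'\le8/3$, while $f_-$ and
$f_-'$ tend to infinity at $5/2$.

\textit{A self-concordant function.} Let $V$ consist of the $2n$ unit
vectors $v_a^\pm=(\omega_a,\pm\omega_{\pi(a)})/\sqrt2$. Distinct members
of $V$ have inner product at most $\mu$ in absolute value, and
$v_a^+\perp v_a^-$. Write $f_v=f_\pm$ for $v=v_a^\pm$. On the convex set
\[
\Omega=\{\zeta:\ \|\zeta\|<2\Lambda,\ \ip{v_a^-}{\zeta}<5/2\ \ \forall a\}
\]
define
\[
\Psi(\zeta)=\tfrac12\|\zeta\|^2+\sum_{v\in V}
\big[f_v(s_v)-\tfrac12s_v^2\big],\qquad s_v=\ip{v}{\zeta}.
\]
Only the vectors in $A=\{v:s_v>1\}$ contribute to the sum and to its first
three derivatives at $\zeta$.

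Any set of at most $1/\mu$ vectors of $V$ has Gram matrix $\preceq2I$, so
$\sum s_v^2\le8\Lambda^2$ over such a set. Hence $A$ cannot contain
$8\Lambda^2+1$ vectors, and $\sum_{v\in A}s_v^2\le8\Lambda^2$. Put
$\delta_v=1/(2s_v^2)$. By the Cauchy--Schwarz inequality,
$\mu(\sum_A|t_v|)^2\le\sum_A\delta_vt_v^2$ for all real $t_v$. The Gram
matrix of $A$ is therefore $\preceq\operatorname{diag}(1+\delta_v)$, which
gives
\[
\|h\|^2\ge\sum_{v\in A}\frac{\ip{v}{h}^2}{1+\delta_v}
\ge\sum_{v\in A}(1-\delta_v)\ip{v}{h}^2 .
\]
Let $E=\sum_Af_v''(s_v)\ip{v}{h}^2$. Since $\delta_v\le f_v''(s_v)/2$, we
obtain $\nabla^2\Psi[h,h]\ge E/2$. Also
$|\nabla^3\Psi[h,h,h]|\le2E^{3/2}$. Thus $8\Psi$ is convex and satisfies
the self-concordance inequality. The same holds for
\[
\Phi(\zeta)=8\Psi(\zeta)-\log\big(1-\|\zeta\|^2/(4\Lambda^2)\big).
\]
This function has minimum $\Phi(0)=0$ and tends to infinity at the
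boundary of $\Omega$.

\textit{The body.} Choose $\bar s\in(1,5/2)$ with $f_-'(\bar s)=\Lambda$,
and put $\zeta_a=\Lambda v_a^++\bar sv_a^-$. At this point
$A=\{v_a^+,v_a^-\}$ and $\|\zeta_a\|^2\le2\Lambda^2$. Hence
\[
\Phi(\zeta_a)=\theta,\qquad
\nabla\Phi(\zeta_a)=\gamma_+v_a^++\gamma_-v_a^-,
\]
where the three numbers depend only on $\Lambda$ and satisfy
$8\le\theta\le45\Lambda$, $0<\gamma_+\le24$ and $\gamma_-\ge8\Lambda$. Set
\[
Z_\pi=\{\zeta/\Lambda:\Phi(\zeta)\le\theta\},\qquad
c_{1}=\frac{1+\bar s/\Lambda}{\sqrt2},\qquad
c_{2}=\frac{1-\bar s/\Lambda}{\sqrt2}.
\]
Then (ii) holds. So do the inclusions in (i), because $\Phi<5$ on the unit
ball. By convexity, $\ip{\nabla\Phi(\zeta_a)}{\zeta-\zeta_a}\le0$ whenever
$\Phi(\zeta)\le\theta$. For $\zeta=\Lambda(c_1\xi,c_2\xi')$ this reads
\[
(\gamma_--\gamma_+)(\Lambda-\bar s)\big(1-\ip{\omega_{\pi(a)}}{\xi'}\big)
\le(\gamma_-+\gamma_+)(\Lambda+\bar s)\big(1-\ip{\omega_a}{\xi}\big).
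\]
This is (iii), with
$\eta=(\gamma_+\Lambda+\gamma_-\bar s)/(\gamma_-\Lambda+\gamma_+\bar s)
\le6/\Lambda$.

\textit{The barrier.} Let $G=-\theta\log(1-\Phi/\theta)$ on
$\{\Phi<\theta\}$. Along a line, put $m=(1-\Phi/\theta)^{-1}\ge1$,
$P=(m\Phi'')^{1/2}$ and $Q=m\Phi'/\sqrt\theta$. Then
\[
G'=\sqrt\theta\,Q,\qquad G''=P^2+Q^2,\qquad
G'''=m\Phi'''+(3P^2Q+2Q^3)/\sqrt\theta .
\]
We have $|m\Phi'''|\le2P^3$ and $|3P^2Q+2Q^3|\le2(P^2+Q^2)^{3/2}$.
Therefore $|G'''|\le4(G'')^{3/2}$ and $(G')^2\le\theta G''$. It follows
that $4G$ is a $4\theta$-self-concordant barrier for $\Lambda Z_\pi$.
\end{proof}

A chain of such bodies can carry a pointer for about $\Lambda$ steps. To
go further we use many copies of each body, and let a pointer occupy only
a small fraction of them. A wrong pointer then incurs the loss only on the
few copies that it shares with the correct one.

\begin{theorem}
\label{th_lower}
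There are absolute constants $\nu_0,c>0$ with the following property. For
every $\nu\ge\nu_0$ and all integers $K\ge1$, $C\ge2$, there is a family of
problems \eqref{prob} satisfying Assumption~\ref{ass}, with a common
function $g$, with $\Delta=1$ and with all $\nu_i\le\nu$, such that no
randomized protocol with $K$ rounds and $C$ bits in total estimates $g^*$
within
\[
c\,\min\{\nu/K^2,\ 1/K\}
\]
with probability at least $2/3$ on every problem of the family. The
problems have $O(K^3\log(KC))$ blocks of dimension
$O(\min\{\nu,K\}^4\log(KC))$, and each $X_i$ contains a ball of radius
$cD_i/K$.
\end{theorem}

\begin{proof}
Take $T$ and $n$ from Lemma~\ref{l_pc}. Put $\nu_0=1.8\cdot10^6$ and
\[
\Lambda=\min\{\lfloor\nu/150000\rfloor,\,12T\},\qquad
q=\lceil140T/\Lambda\rceil,\qquad s=\lceil6q\log n\rceil .
\]
Then $\Lambda\ge12$ and $10\le q\le152T/\Lambda$. By Hoeffding's
inequality and a union bound, normalized random sign vectors provide the
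$\omega_a$ of Lemma~\ref{l_body} in dimension
$d=\lceil4\mu^{-2}\log n\rceil$. By the Chernoff bound, there are words
$\chi_1,\dots,\chi_n\in[q]^s$ such that any two agree in at most $2s/q$
positions.

\textit{The blocks.} They are indexed by
$(t,j,l)\in[T]\times[s]\times[q]$, so $N=Tsq$. Every block with first
index $t$ has the set
\[
\{(\tau,\tau z):\ 0\le\tau\le1,\ z\in Z_{\pi_t}\}.
\]
This set lies in the ball of radius $3$ and contains a ball of radius
$1/(4\Lambda)$. The conic hull of a convex body with a $\vartheta$-barrier
has an $800\vartheta$-barrier \cite[Proposition 5.1.4]{NesNem:94}. Adding
$-\log(1-\tau)$ gives a barrier with parameter at most
$144000\Lambda+1\le\nu$.

\textit{The coupling.} Let $b=(b_0,\dots,b_T)\in[n]^{T+1}$. Define a point
$x^b$ whose component $(t,j,l)$ equals
$(1,c_1\omega_{b_{t-1}},c_2\omega_{b_t})$ if $l=\chi_{b_{t-1}}(j)$, and
equals $0$ otherwise. Let $\mathcal P$ be the convex hull of the points
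$x^b$ with $b_0=1$ and $b_T\le n/2$. Put
\[
g(x)=\frac1{3N}\min_{x'\in\mathcal P}\sum_i\|x_i-x_i'\| .
\]
This function does not depend on the permutations. With $D_i=3$ and
$L_i=1/(3N)$ we have $\Delta=1$.

Let $a=(a_0,\dots,a_T)$ be the true sequence of pointers. By
Lemma~\ref{l_body}(ii), the point $x^a$ is feasible. Hence $g^*=0$ if
$a_T\le n/2$.

\textit{The case $a_T>n/2$.} Define the linear forms
\[
\ell_t(\tau,c_1\xi,c_2\xi')=(1-\eta)\big(\tau-\ip{\omega_{a_t}}{\xi'}\big)
-(1+\eta)\big(\tau-\ip{\omega_{a_{t-1}}}{\xi}\big),
\]
each of norm at most $4$, and
\[
\ell(x)=\sum_{t=1}^T\frac1s\sum_{j=1}^s
\ell_t\big(x_{(t,j,\chi_{a_{t-1}}(j))}\big).
\]
By Lemma~\ref{l_body}(iii), $\ell\le0$ on the feasible set.

Now take one of the points $x^b$ that generate $\mathcal P$. Let
$e_t=1-\ip{\omega_{a_t}}{\omega_{b_t}}$, and let $o_t$ be the fraction of
positions in which $\chi_{a_{t-1}}$ and $\chi_{b_{t-1}}$ agree. The $t$-th
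term of $\ell(x^b)$ equals $o_t[(1-\eta)e_t-(1+\eta)e_{t-1}]$. It is
bounded from below as follows:
\[
\begin{array}{c|cc}
 & b_t=a_t & b_t\ne a_t\\ \hline
b_{t-1}=a_{t-1} & 0 & (1-\eta)(1-\mu)\ge2/5\\[2pt]
b_{t-1}\ne a_{t-1} & -4/q\ge-2/5 & -4(\eta+\mu)/q\ge-28/(q\Lambda)
\end{array}
\]
Since $b_0=a_0$ and $b_T\ne a_T$, the upper right case occurs once more
often than the lower left case. Thus
$\ell(x^b)\ge2/5-28T/(q\Lambda)\ge1/5$.

For every feasible $x$ and every $x'\in\mathcal P$ it follows that
\[
\frac15\le\ell(x')-\ell(x)\le\frac4s\sum_i\|x_i-x_i'\| .
\]
Therefore $g^*\ge1/(60Tq)\ge\Lambda/(9120\,T^2)$.

An estimate of $g^*$ within one third of this number decides whether
$a_T\le n/2$. Player $t$ of Lemma~\ref{l_pc} can simulate all blocks with
first index $t$. For random permutations, the decision is thus correct
with probability at most $1/2+1/10<2/3$.
\end{proof}

\begin{corollary}
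\label{c_tight}
Let $\nu\ge\nu_0$, and let $\epsilon>0$ be below a suitable absolute
constant. Consider protocols that estimate $g^*$ within $\epsilon\Delta$,
with probability at least $2/3$, for all problems satisfying
Assumption~\ref{ass} with $\max_i\nu_i\le\nu$. Suppose that the number of
bits must be polynomial in $\sum_in_i$, $1/\epsilon$ and
$\log(2/\varrho)$, with $\varrho$ as in Proposition~\ref{p_bits}. Then the
optimal worst-case number of rounds is
\[
\Theta\big(\min\{\sqrt{\nu/\epsilon},\ 1/\epsilon\}\big).
\]
\end{corollary}

\begin{proof}
By enlarging the $L_i$, at the cost of doubling $\Delta$, we may assume
$p_i\ge1/(2N)$. The upper bound follows from Proposition~\ref{p_bits} when
$\nu\le1/\epsilon$, and from Remark~\ref{r_fo} otherwise. For fixed $K$,
the total dimension in Theorem~\ref{th_lower} is polynomial in $\log C$.
Hence $C$ can be chosen above any prescribed polynomial bound, and the
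lower bound follows.
\end{proof}

\begin{remark}
\label{r_lin}
Theorem~\ref{th_lower} uses the distance to a public polytope. We do not
claim it, for fixed $\max_i\nu_i$, when the coupling consists of linear
equations alone. The bound of Theorem~\ref{th_upper} as a function of
$\sum_i\nu_iL_iD_i$ is, however, sharp in that case too.

To see this, take $\Lambda=12T$ and the $T$ blocks
$(c_1\xi_t,c_2\xi_t')\in Z_{\pi_t}$. Let $g$ be the sum of the residual
norms of the equations $\xi_1=\omega_1$ and $\xi_{t+1}=\xi_t'$. Then
$g^*=0$ and $\sum_i\nu_iL_iD_i=O(K^2)$. Since
$((1+\eta)/(1-\eta))^T\le3$, Lemma~\ref{l_body}(iii) gives
$1-\ip{\omega_{a_T}}{\xi_T'}\le3g(x)$ for feasible $x$. If $g(x)\le1/10$,
then $\ip{\omega_{a_T}}{\xi_T'}\ge0.7$. As $\|\xi_T'\|\le4$, the Gram
matrix bound used in Lemma~\ref{l_body} leaves at most $65$ candidates for
$a_T$. By Lemma~\ref{l_pc}, the coordinator outputs such a point with
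probability at most $1/10+65/n$.
\end{remark}

\section{Applications to Separable Programs}
\label{s_app}

In this section messages are vectors of real numbers, as in
Theorem~\ref{th_upper}.

\subsection{Nonsmooth Costs and Linear Coupling Constraints}

Consider the problem class of \cite{NecSuy:09},
\begin{equation}
\label{scp}
f^*=\min\Big\{f(x)=\sum_if_i(x_i):\ Bx=\sum_iB_ix_i=b,\ \ x_i\in X_i\Big\}.
\end{equation}
Here each $X_i$ is nonempty, compact and convex, and may include local
equations. Each $f_i$ is convex and continuous on $X_i$. Both are private.
We assume no differentiability, and no barrier has to be given.

\begin{corollary}
\label{c_lin}
Suppose that \eqref{scp} has a Lagrange multiplier of norm at most $M$,
where $M>0$ is known. Let
$\Delta_i=\max_{X_i}f_i-\min_{X_i}f_i+M\operatorname{diam}(B_iX_i)$. After
$K+1$ rounds the blocks hold points $x_i\in X_i$ with
\[
\max\{|f(x)-f^*|,\ M\|Bx-b\|\}\le
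\frac{3C_0}{K^2}\sum_i(1+\operatorname{rank}B_i)\,\Delta_i .
\]
\end{corollary}

\begin{proof}
Let $x_i^0$ minimize $f_i$ on $X_i$, and put
\[
Y_i=\big\{\big(t-f_i(x_i^0),\,2MB_i(x_i-x_i^0)\big):\
x_i\in X_i,\ f_i(x_i)\le t\le\max\nolimits_{X_i}f_i\big\}.
\]
This compact convex set contains the origin and lies in the ball of radius
$2\Delta_i$. We regard it as a body in its linear span, and omit the block
if $Y_i=\{0\}$. The universal barrier of a convex body has parameter at
most its dimension \cite{LeeYue:21}, which here is at most
$1+\operatorname{rank}B_i$.

One preliminary round publishes the spans, the numbers $\Delta_i$ and the
vectors $B_ix_i^0$. We then apply Theorem~\ref{th_upper} to the function
\[
\sum_is_i+\Big\|\sum_i\xi_i+2M(Bx^0-b)\Big\|,\qquad(s_i,\xi_i)\in Y_i,
\]
with $L_i=\sqrt2$. Each block chooses a preimage $x_i$ of its final point.
If $\varepsilon$ denotes the claimed bound, then
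$f(x)+2M\|Bx-b\|\le f^*+\varepsilon$. The multiplier gives
$f(x)\ge f^*-M\|Bx-b\|$. These two inequalities imply the claim.
\end{proof}

\subsection{Large Populations and Scenario Decomposition}

Let $p_i>0$ be probabilities, and let the sets $X_i$ satisfy
Assumption~\ref{ass}(i) with $D_i=1$. Consider
\[
f^*=\min\Big\{\sum_ip_i\ip{c_i}{x_i}:\ x\in Q,\ x_i\in X_i\Big\},
\qquad\|c_i\|\le1 .
\]
The vectors $c_i$ and the closed convex set $Q$ are public, and the
problem is assumed feasible. For example, $Q$ may describe conservation
laws in a network or nonanticipativity in a scenario tree.

\begin{corollary}
\label{c_free}
For $0<\epsilon\le1$, a point $z\in Q$ with
\[
\sum_ip_i\ip{c_i}{z_i}\le f^*+\epsilon,\qquad
\sum_ip_i\operatorname{dist}(z_i,X_i)\le\epsilon
\]
can be found in $O(\sqrt{\bar\nu/\epsilon})$ rounds, by running
$O(1/\epsilon)$ copies of Algorithm~\ref{alg} in parallel.
\end{corollary}

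\begin{proof}
For $t\in\epsilon\mathbb Z\cap[-1,2]$ let
$Q_t=\{z\in Q:\sum_ip_i\ip{c_i}{z_i}\le t\}$. For each nonempty $Q_t$, run
the algorithm on
\[
g_t(x)=\min_{z\in Q_t}\sum_ip_i\|x_i-z_i\|
\]
with $K=\lceil\sqrt{C_0\bar\nu/\epsilon}\,\rceil$. Select the smallest $t$
whose output satisfies $g_t(x)\le\epsilon$, and return the corresponding
$z$. Every grid value $t\ge f^*$ passes this test by
Theorem~\ref{th_upper}, because the optimal value for $g_t$ is then zero.
\end{proof}

This number of rounds does not depend on the number of blocks, on the
number or conditioning of the coupling constraints, or on the size of the
multipliers.

\section{Conclusions}

For Lipschitz coupling of bounded blocks, self-concordant barriers improve
the rate of nonsmooth decomposition from $1/K$ to $\bar\nu/K^2$, at no
cost in the number of blocks. The method clips the Newton model on the
primal or the dual side, according to the curvature, and charges the
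resulting errors to local weights whose mean stays bounded. The lower
bound shows that messages of polynomial length cannot give a better
size-independent rate on this class. Our master problem is nonlinear, and
we leave open which size-independent rate is attainable when the
coordinator may solve only one linear system per round.

\end{document}
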